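# A short proof of the non-linear renewal theorem with stationary and slowly changing perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim and Woodroofe proved a renewal theorem for a non-arithmetic random walk with positive drift, perturbed by a stationary sequence and an asymptotically quadratic one. A short proof is obtained by reversing time and bounding the number of visits to an interval of random length. It needs only finite variance of the steps, in place of a moment of order greater than $5/2$, and leaves the other hypotheses unchanged. The limit law of the excess follows under the same conditions. The expansion of the mean passage time follows under stronger ones, including a moment condition that is missing from the original statement and is shown to be indispensable.

*AMS subject classification:* 60K05.

*Keywords and phrases:* Blackwell's theorem, first passage times, perturbed random walks, time reversal.

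## 1. Introduction

A non-arithmetic random walk $S_n$ with drift $\mu>0$ visits a distant interval $(a,a+b]$ about $b/\mu$ times on average. Lai and Siegmund [6, 7] showed that this theorem of Blackwell, and its consequences for first passage times, survive the addition of a slowly changing term $\zeta_n$. Woodroofe [12] gives an account of the theory, and extensions are due to Zhang [13], Melfi [9], and Nagai and Zhang [10]. In sequential trials with staggered entry a stationary term $\xi_n$ appears as well, and one is led to

$$Z_n=S_n+\xi_n+\zeta_n,\qquad t_a=\inf\{n\ge n_0:Z_n>a\},\qquad R_a=Z_{t_a}-a, \tag{1}$$

with $n_0\geq 1$ fixed. Kim and Woodroofe treated the case $\zeta_n\equiv0$ in [4]. In [5] they obtained a renewal theorem for (1), the limit law of $R_a$, and an expansion of $E(t_a)$.

The aim here is a simpler proof of that renewal theorem, Theorem 1 of [5]. The only earlier proof known to me is the original one. It discards remote values of $n$ by the Baum–Katz inequalities and compares $\zeta_n$ with a stationary moving quadratic form. It then passes from cylinder sets to general events through an inequality adapted from [4], and inserts the perturbations by a mapping modulo $\mu$.

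The present proof rests on two observations. First, if the $n$th term of the renewal sum is read backwards from time $n$, then all the $\xi_n$ become the single variable $\xi_0$, while the quadratic part of $\zeta_n$ keeps its form. Second, the walk visits $[a-h,a+h]$ at most $Ch+\Gamma_a$ times, *simultaneously for all $h$*, where $\Gamma_a$ is bounded in $L^2$. So $h$ may depend on the whole path, and the perturbations need only be approximated in probability. Both can then be frozen at once, and one application of Blackwell's theorem finishes the proof.

Several ingredients are borrowed. Reversal is the classical duality of random walks ([3], Ch. XII), and a symmetry of this kind is used for cylinder sets in Lemma 4 of [5], following [4]. Freezing a perturbation shortly before time $a/\mu$ is the device of [6, 7]. The asymptotic independence in Theorem 1 is obtained by Rényi's argument [11], and the recursion in the proof of Theorem 2 is that of the stationary queue [8]. The use of Wald's identity and uniform integrability in Theorem 3 follows [5]. No result of [4] or [5] is assumed.

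Section 2 gives the assumptions and lemmas. The renewal theorem and its two consequences are proved in Section 3. Section 4 shows that the expansion of $E(t_a)$ stated in [5] needs one more hypothesis.

## 2. Preliminaries

The setting is that of [5]. Let $W_k$, $k\in\mathbb Z$, be i.i.d. elements of a Polish space, and write $\mathbf W_n=(\ldots,W_{n-1},W_n)$. All functions below are Borel measurable. Let $S_n$ and $T_n$ be the partial sums, over $1\le k\le n$, of $X_k=\varphi(W_k)\in\mathbb R$ and $Y_k=\psi(W_k)\in\mathbb R^d$. Assume that $X_1$ is non-arithmetic with mean $\mu>0$, and that $EY_1=0$. The perturbations are $\xi_n=\xi(\mathbf W_n)$ and

$$\zeta_n=\zeta_n(W_1,\ldots,W_n)=\zeta_n'+\zeta_n'',\qquad \zeta_n'=\frac1nT_n'QT_n,$$

where $Q$ is a symmetric matrix. They satisfy

$$\lim_{n\to\infty}n^\kappa\sum_{n\le k\le n+n^{2/3}}P[|\zeta_k''|\ge\epsilon]=0\quad\text{for all }\epsilon>0 \tag{2}$$

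and

$$E|X_1|^{p_x}+E|\xi_0|^{p_\xi}+E\|Y_1\|^{2p_y}+\sup_{n\ge n_0}E|\zeta_n|^{p_\zeta}<\infty. \tag{3}$$

As in [5], the *Standing Assumptions* are these conditions with $\kappa=0$ and $p_x=p_\xi=p_y=p_\zeta=2$. They are always in force. By the Central Limit Theorem, $\zeta_n'\Rightarrow\zeta$, a quadratic form in a normal vector. Take $\zeta$ independent of the $W_k$, and let $L$ be its distribution function. In [5] it is also assumed that $P[Y_1'QY_1\neq0]>0$, which makes $L$ continuous everywhere.

Limits are taken as $a\to\infty$ unless otherwise indicated, and $C$ denotes a constant that may change from line to line.

Two classical results will be used. Blackwell's theorem ([1]; [3], Ch. XI) states that, for each $h>0$, the sum $\sum_{n\ge0}P[v<S_n\le v+h]$ is bounded in $v\in\mathbb R$ and tends to $h/\mu$ as $v\to\infty$. Approximation by step functions gives

$$\lim_{v\to\infty}\sum_{n=0}^\infty Eg(S_n-v)=\frac1\mu\int g(x)\,dx, \tag{4}$$

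uniformly over functions $g:\mathbb R\to[0,1]$ with a common Lipschitz constant and a common compact support. The Doob and Marcinkiewicz–Zygmund inequalities [2] give

$$E\max_{k\le n}\|T_k\|^p\le Cn^{p/2}\quad\text{if } p\geq 2\text{ and }E\|Y_1\|^p<\infty, \tag{5}$$

and likewise for $S_k-k\mu$.

The relevant indices lie in a window

$$J=\{n:|n\mu-a|<w\}=\{m,\ldots,M\},$$

where $w=w_a$ is any function for which

$$\frac w{a^{2/3}}\to\infty,\qquad \frac wa\to0,\qquad \sum_{n\in J}P[|\zeta_n''|\ge\epsilon]\to0\quad\text{for all }\epsilon>0. \tag{6}$$

Such functions exist. If $w=ca^{2/3}$ with $c$ fixed, then $J$ is covered by a bounded number of the blocks in (2), so the last condition holds. It therefore still holds when $c\to\infty$ slowly enough.

Since $m\sim M\sim a/\mu$, (5) gives $\max_{n\in J}\|T_n-T_m\|=o_p(\sqrt m)$. Together with the tightness of $T_m/\sqrt m$ and Boole's inequality, this shows that

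$$\max_{n\in J}|\zeta_n'-\zeta_m'|\to^p0\qquad\text{and}\qquad\max_{n\in J}|\zeta_n''|\to^p0. \tag{7}$$

Let $N_a(h)=\#\{n\ge0:|S_n-a|\le h\}$.

**Lemma 1.** *There are random variables $\Gamma_a\geq 0$ with $\sup_{a\in\mathbb R}E\Gamma_a^2<\infty$ such that*

$$N_a(h)\le Ch+\Gamma_a\quad\text{for all }h\ge0.$$

*Proof.* Let $\sigma^2=\operatorname{Var}X_1$, and put $V_\ell=N_a(\mu\ell/4)$ for integers $\ell\ge1$. Doob's inequality for the reversed martingale $S_k/k-\mu$ gives

$$P[S_k\le\mu k/2\text{ for some }k\ge\ell]\le\frac{4\sigma^2}{\mu^2\ell}=:\pi_\ell.$$

Now $V_\ell$ counts the visits to an interval of length $\mu\ell/2$. So at the time of any visit, the conditional probability of $\ell$ further visits is at most $\pi_\ell$. By the strong Markov property, $P[V_\ell>i\ell]\le\pi_\ell^i$ for $i\geq 1$. Fix $\ell_0$ with $\pi_{\ell_0}\le1/2$. For $\ell\ge\ell_0$,

$$\|(V_\ell-6\ell)^+\|_2\le\ell\sum_{i\ge6}\pi_\ell^{i/2}\le C\ell^{-2}.$$

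Thus $\Gamma_a=6\ell_0+\sum_{\ell\ge\ell_0}(V_\ell-6\ell)^+$ is bounded in $L^2$. Taking $\ell=\ell_0+\lfloor4h/\mu\rfloor$ gives $N_a(h)\le V_\ell\le24h/\mu+\Gamma_a$. □

**Lemma 2.** *Let $\eta_n$, $n\geq n_0$, be random variables, possibly depending on $a$ and on the walk, with uniformly bounded second moments. Then*

$$\sum_{n\ge n_0,\ n\notin J}P[|S_n-a|\le|\eta_n|]\to0.$$

*Proof.* For $x\ge w$, let $I=\{n\ge n_0:x\le|n\mu-a|<2x\}$ and $h=x(a+x)^{-1/3}$. For large $a$ we have $1\le h\le x/2$. So if $n\in I$ and $|S_n-a|\le h$, then $|S_n-n\mu|\ge x/2$. By (5) with $p=2$, such an $n$ exists with probability at most $C(a+x)/x^2$. From the first such $n$ onwards, the expected number of visits to $[a-h,a+h]$ is at most $EN_0(2h)\le Ch$. Hence

$$
\begin{aligned}
\sum_{n\in I}P[|S_n-a|\le|\eta_n|]&\le\sum_{n\in I}P[|S_n-a|\le h]+\sum_{n\in I}P[|\eta_n|>h]\\
&\le \frac{C(a+x)h}{x^2}+\frac{Cx}{h^2}=\frac{2C(a+x)^{2/3}}x .
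\end{aligned}
$$

The sum of these bounds over $x=w,2w,4w,\ldots$ is $O(a^{2/3}/w+w^{-1/3})\to 0$. □

The last lemma is not needed for the renewal theorem. It is proved in the Appendix.

**Lemma 3.** *$P[t_a\notin J]\to0$. If $p_x\ge3$, $p_\zeta>2$ and $w=a^{5/6}$, then $E[\,|\mu t_a-a|;\ t_a\notin J]\to0$.*

## 3. Main results

Theorems 1, 2 and 3 below correspond to Theorems 1, 3 and 4 of [5]. Theorem 2 of [5] is an auxiliary inequality, which is neither needed nor reproved here. Throughout, $U_n=U(\mathbf W_n)$ is an arbitrary function of $\mathbf W_n$ with values in a Euclidean space.

**Theorem 1.** *Under the Standing Assumptions,*

$$\lim_{a\to\infty}\sum_{n=1}^\infty P[\mathbf W_n\in B,\ \zeta_n\le y,\ a<Z_n\le a+b]=\frac b\mu P[\mathbf W_0\in B]L(y) \tag{8}$$

*for every Borel set $B$, every $b>0$, and every continuity point $y$ of $L$. More generally, let $f(x,z,u)$ be a Lipschitz function with values in $[0,1]$ that vanishes for $|x|>c$, for some $c<\infty$. Then*

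$$\lim_{a\to\infty}\sum_{n=1}^\infty Ef(Z_n-a,\zeta_n,U_n)=EF(\zeta,U_0),\qquad F(z,u)=\frac1\mu\int f(x,z,u)\,dx. \tag{9}$$

*Proof.* To get (8) from (9), take $U_n=\mathbf 1_B(\mathbf W_n)$ and approximate $\mathbf 1\{0<x\le b,\ z\le y\}$ from above and below by Lipschitz functions.

In (9), the terms with $n<n_0$ tend to zero. By Lemma 2 with $\eta_n=c+|\xi_n+\zeta_n|$, the sum may be restricted to $J$. By (6), replacing $\zeta_n''$ with $\zeta_n''\mathbf 1\{|\zeta_n''|\le1\}$ changes the restricted sum by $o(1)$. So suppose that $|\zeta_n''|\le1$.

*Reversal.* For a variable with index $n$, let a hat mean that every $W_k$ is replaced by $W_{k-n}$. Then $\hat\xi_n=\xi_0$, $\hat U_n=U_0$, and

$$\hat S_n=X_0+\cdots+X_{1-n},\qquad\hat T_n=Y_0+\cdots+Y_{1-n},\qquad\hat\zeta_n'=\frac1n\hat T_n'Q\hat T_n.$$

By stationarity, the $n$th term of (9) is the expectation of

$$f_n=f(\hat S_n+\xi_0+\hat\zeta_n-a,\ \hat\zeta_n,\ U_0).$$

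The process $(\hat S_n,\hat T_n)_{n\geq 0}$ has the same law as $(S_n,T_n)_{n\geq 0}$, and the second part of (7) used only the individual laws of the $\zeta_n''$. So (5), (7) and Lemmas 1 and 2 hold for the reversed variables. Write $\hat\Gamma_a$ for the variable that Lemma 1 assigns to the reversed walk.

*Freezing.* Let $\mathcal G_k=\sigma(W_0,\ldots,W_{1-k})$. These $\sigma$-fields increase and generate $\sigma(\mathbf W_0)$. Hence $\xi^{(k)}=E(\xi_0\mid\mathcal G_k)\to\xi_0$ in $L^2$ as $k\to\infty$, and there are $\mathcal G_k$-measurable $U^{(k)}\to^pU_0$. For $n\geq m$, put

$$f_n^*=f(\hat S_n+\xi^{(m)}+\hat\zeta_m'-a,\ \hat\zeta_m',\ U^{(m)}).$$

Then $\delta_a=\max_{n\in J}|f_n-f_n^*|$ is at most $1$, and $\delta_a\to^p0$ by (7) and the Lipschitz condition. The variables $f_n$, $n\in J$, and $f_n^*$, $n\ge m$, vanish unless $|\hat S_n-a|\le H$, where

$$H=c+1+|\xi_0|+|\xi^{(m)}|+\max_{n\in J}|\hat\zeta_n'|.$$

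By (5) with $p=4$, $H$ is bounded in $L^2$. Lemma 1 now gives

$$E\sum_{n\in J}|f_n-f_n^*|\le\|\delta_a\|_2\,\|CH+\hat\Gamma_a\|_2\to0,$$

and Lemma 2 with $\eta_n=H$ gives $\sum_{n>M}Ef_n^*\to0$. The sum in (9) is therefore $E\sum_{n\ge m}f_n^*+o(1)$.

*Conditioning.* Given $\mathcal G_m$, the conditional expectation of $\sum_{n\ge m}f_n^*$ is the sum in (4) with

$$g=f(\,\cdot\,,\hat\zeta_m',U^{(m)}),\qquad v=a-\hat S_m-\xi^{(m)}-\hat\zeta_m'=w+O_p(\sqrt a).$$

Since $v\to^p\infty$, bounded convergence gives

$$E\sum_{n\ge m}f_n^*=EF(\hat\zeta_m',U^{(m)})+o(1).$$

Finally, let $k=\lfloor\sqrt m\rfloor$. Then $U^{(m)}-U^{(k)}\to^p0$ and $\hat T_k/\sqrt m\to^p0$, while $U^{(k)}$ is independent of $\hat T_m-\hat T_k$. By the Central Limit Theorem, $(\hat\zeta_m',U^{(m)})\Rightarrow(\zeta,U_0)$. As $F$ is bounded and continuous, (9) follows. □

For the remaining results, write $t=t_a$ and

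$$D_n=\inf_{j<n}\,[X_{j+1}+\cdots+X_n+\xi_n-\xi_j].$$

This is finite w.p.1, by the Strong Law and because $\xi_j/j\to0$ w.p.1 as $j\to-\infty$. In the notation of [5], $D_0=\inf_{j\le-1}Z_j^*$.

**Theorem 2.** *Under the Standing Assumptions, for every bounded continuous $f$,*

$$\lim_{a\to\infty}Ef(R_a,\zeta_t,U_t)=\frac1\mu E\int_0^{D_0^+}f(x,\zeta,U_0)\,dx. \tag{10}$$

*In particular, if $0\le r<s<\infty$, $y\in\mathbb R$, and $L$ is continuous at $z$, then*

$$\lim_{a\to\infty}P[r<R_a\le s,\ \xi_t\le y,\ \zeta_t\le z]=\frac{L(z)}\mu\int_r^sP[D_0\ge x,\ \xi_0\le y]\,dx.$$

*Proof.* The second assertion follows from (10) with $U_n=\mathbf 1\{\xi_n\le y\}$. In proving (10), we may suppose that $\xi_n$ is one of the coordinates of $U_n$.

The stationary sequence $\xi_n^*=\sup_{j\le n}[\xi_j-(X_{j+1}+\cdots+X_n)]$ satisfies $\xi_{n-1}^*-X_n=\xi_n-D_n$ and $\xi_n^*=\max(\xi_n,\xi_n-D_n)$. Hence

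$$D_n^+=X_n+\xi_n^*-\xi_{n-1}^*.$$

So $(D_1^++\cdots+D_n^+)/n\to^p\mu$, and $ED_0^+=\mu$ by the Ergodic Theorem. Thus the right side of (10) defines a probability law. By the Portmanteau Theorem, it suffices to show that the lower limit in (10) is at least the right side when $f$ is Lipschitz, with compact support and values in $[0,1]$.

Fix $\epsilon>0$, and put

$$g_\epsilon(x,v)=\big[\min\{1,\ x/\epsilon,\ (v-x-\epsilon)/\epsilon\}\big]^+,\qquad G_n=f(Z_n-a,\zeta_n,U_n)\,g_\epsilon(Z_n-a,D_n).$$

Let $A=\{t\in J,\ \max_{j,n\in J}|\zeta_n-\zeta_j|\le\epsilon\}$. Then $P(A)\to1$ by Lemma 3 and (7). If $A$ occurs and $G_n>0$ for some $n\in J$, then $Z_n>a$, and $Z_j\le Z_n-D_n+\epsilon<a$ for $m\le j<n$. This forces $t=n$. Therefore

$$f(R_a,\zeta_t,U_t)\ge\mathbf 1_A\sum_{n\in J}G_n.$$

Since $f$ has compact support, $\sum_nG_n\le N_a(K)$ for some constant $K$. By Lemma 1, dropping $\mathbf 1_A$ changes the expectation by $o(1)$. Lemma 2 and (9), applied to the vectors $(U_n,D_n)$, then give

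$$\liminf_{a\to\infty} Ef(R_a,\zeta_t,U_t)\ge\frac1\mu E\int f(x,\zeta,U_0)\,g_\epsilon(x,D_0)\,dx.$$

As $\epsilon\downarrow0$, $g_\epsilon(x,v)$ increases to $\mathbf 1\{0<x<v\}$, and the required bound follows. □

The limit laws of $R_a$, $\xi_t$ and $\zeta_t$ have means

$$\rho=\frac{E(D_0^+)^2}{2\mu},\qquad\nu=\frac{E(\xi_0D_0^+)}\mu,\qquad\lambda=E\zeta.$$

The first two are finite because $D_0\le X_0+\xi_0-\xi_{-1}$.

**Theorem 3.** *If $p_x>2$, then $E|t_a/a-1/\mu|\to0$. If $p_x\ge3$, $p_y>2$, $p_\zeta>2$, and (2) holds with $\kappa=1$, then*

$$E(t_a)=\frac{a+\rho-\nu-\lambda}\mu+o(1). \tag{11}$$

*Proof.* By Lemma 3, $t/a\to^p1/\mu$. For $n\ge2a/\mu$, (3) and (5) give

$$P[t>n]\le P[Z_n\le n\mu/2]\le C(n^{-p_x/2}+n^{-2}).$$

So $E(t-\lceil 2a/\mu\rceil)^+\to0$, and the first assertion follows.

For (11), take $w=a^{5/6}$. The indices $m-1,\ldots,M$ are covered by $O(a^{1/6})$ of the blocks in (2). Hence $\sum_{n=m-1}^MP[|\zeta_n''|\ge\epsilon]=o(1/w)$ for each $\epsilon>0$, and (6) holds. Now let

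$$A=\{t\in J,\ \max_{m-1\le n\le M}|\zeta_n''|\le1\}.$$

By Lemma 3, $P(A^c)=o(1/w)$ and $E[|\mu t-a|;A^c]\to0$. Wald's identity for $\tau=t\wedge M$, Hölder's inequality, and (5) with $p=3$ give

$$\big|E[S_t-\mu t;A]\big|=\big|E[S_\tau-\mu\tau;A^c]\big|\le Ca^{1/2}P(A^c)^{2/3}\to0.$$

Consequently,

$$\mu E(t)-a=E[S_t-a;A]+o(1)=E[R_a-\xi_t-\zeta_t;A]+o(1).$$

By Theorem 2, it remains to show that $R_a$, $\xi_t$ and $\zeta_t$ are uniformly integrable on $A$. Let

$$H_n=2+|X_n|+|\xi_n|+|\xi_{n-1}|+|\zeta_n'|+|\zeta_{n-1}'|.$$

On $A$ we have $Z_{t-1}\le a<Z_t$ for large $a$, so each of $R_a$, $|\xi_t|$, $|\zeta_t|$ and $|S_t-a|$ is at most $H_t$. Reversal from time $n$ takes $T_{n-1}$ to $\hat T_n-\hat T_1$. Thus, for all $n\in J$,

$$\hat H_n\le H^*:=2+|X_0|+|\xi_0|+|\xi_{-1}|+\frac Ca\max_{k\le M}\|\hat T_k\|^2.$$

Reversing each term and using Lemma 1,

$$
\begin{aligned}
E[H_t;\ A,\ H_t>K]&\le\sum_{n\in J}E[H_n;\ H_n>K,\ |S_n-a|\le H_n]\\
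&\le E[H^*(CH^*+\hat\Gamma_a);\ H^*>K].
\end{aligned}
$$

By (5) with $p=2p_y>4$, the variables $(H^*)^2$ are uniformly integrable for large $a$. So, by the Schwarz inequality, the last expectation tends to zero as $K\to\infty$, uniformly in large $a$. □

**Remark.** Theorems 1 and 3 of [5] assume $p_x>(2-q)/(1-q)$ for some $1/3<q<1/2$, that is, $p_x>5/2$. Theorem 4 of [5] asserts (11) when $\kappa=1$, $p_x>2/(1-q)$ and $p_y>(2-q)/q$, and both of these bounds exceed $3$. Thus $p_\zeta>2$ is the only hypothesis of Theorem 3 above that is not implied by that statement. The proof in [5] uses it too, through Lemma 1 of that paper, which requires $p_\xi\wedge p_\zeta>(2-q)/(1-q)$.

## 4. An example

Relation (11) can fail when $p_\zeta=2$. Let $W_k=(X_k,\theta_k)$, where $X_k$ and $\theta_k$ are independent and uniform on $[0,2]$ and $[0,1]$. Take $Y_k=X_k-1$, $Q=1$, $\xi_n=0$, $n_0=1$, and

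$$\zeta_n''=n\,\mathbf 1\{\theta_n\le n^{-2}\}.$$

Then (2) holds with $\kappa=1$, and (3) holds with $p_\zeta=2$ and arbitrary $p_x$, $p_y$, $p_\xi$. Let $t_a^0\ge t_a$ be the passage time obtained by deleting $\zeta_n''$. Theorem 3 applies to $t_a^0$, and the constants $\rho$, $\nu$, $\lambda$ are the same in the two models.

For large $a$, the event that $\theta_n\le n^{-2}$ for some $n\in[0.6a,0.7a]$ has probability at least $c/a$, where $c>0$. The event $\{S_{\lceil0.6a\rceil}>a/2,\ t_a^0>0.9a\}$ is independent of it and has probability tending to one. When both occur, $t_a\le0.7a$. Hence $\liminf E(t_a^0-t_a)\ge0.2c>0$, and (11) is false for $t_a$.

## 5. Appendix

*Proof of Lemma 3.* Since $Z_n/n\to^p\mu$, $t_a$ is finite w.p.1. Let $a$ be large and $x\ge w$, and suppose that $x\le|\mu t_a-a|<2x$. Put $n=t_a$ if $\mu t_a<a$, and $n=t_a-1$ otherwise. In either case $n\ge n_0$, $|n\mu-a|<2x$, and $|Z_n-n\mu|\ge x/2$. So one of $|S_n-n\mu|$, $|\xi_n|$, $|\zeta_n|$ is at least $x/6$. There are at most $Cx$ possible values of $n$, so (3) and (5) give, for $2\le p\le p_x$,

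$$P[x\le|\mu t_a-a|<2x]\le C\Big\{\frac{(a+x)^{p/2}}{x^p}+xP[|\xi_0|\ge x/6]+x^{1-p_\zeta}\Big\}.$$

With $p=2$, the sum over $x=w,2w,4w,\ldots$ is $O(a/w^2+1/w)\to 0$, which proves the first assertion. For the second, take $p=3$ and multiply by $2x$ before summing. This gives

$$E[\,|\mu t_a-a|;\ t_a\notin J]\le C\Big\{\frac{a^{3/2}}{w^2}+w^{-1/2}+E[\xi_0^2;\ |\xi_0|\ge w/6]+w^{2-p_\zeta}\Big\},$$

which tends to zero when $w=a^{5/6}$ and $p_\zeta>2$. □
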